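# A Second-Order Theory for Client Sampling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Client sampling and client drift are usually analyzed as two errors of federated averaging (FedAvg) that add up. We show that they can be made to cancel, and we determine the best rate that client sampling can give FedAvg on non-convex losses with Lipschitz Hessians. First, we give a necessary and sufficient condition for the cancellation, in terms of the covariance of the aggregation weights, the order of the cohorts and the server learning rate. Second, we construct a data-agnostic schedule that meets it. With $m$ out of $n$ equally weighted clients per round, exact local gradients and at least two local steps, unmodified FedAvg reaches an $\varepsilon$-stationary point in $O(\frac{\sqrt n}{m}\varepsilon^{-5/2})$ rounds as $\varepsilon\to0$. The known guarantees are of order $\varepsilon^{-4}$ for independent sampling and $\varepsilon^{-3}$ for reshuffling. Third, for $m\le n/2$, no scheme with non-negative weights and bounded steps does better, even if it knows all the losses. With a single local step, the optimal complexity is $\Theta(\frac1m\varepsilon^{-3})$. Local work therefore improves the exponent of convergence, however heterogeneous the clients are.

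## 1 Introduction

In federated learning (FL), a server trains a model on data held by many clients. At each round of FedAvg [McMahan et al., 2017], it selects a few clients, lets them run $K$ gradient steps, and aggregates their updates. The selection perturbs the optimization, and so does the drift of each client towards its own minimizer.

Fraboni et al. [2022] quantify the first effect when rounds are sampled independently. Their bound depends on the variance of the aggregation weights and on a covariance parameter $\alpha$. It leads them to recommend Multinomial Distribution (MD) sampling as the default. All the schemes they compare have the same guarantee $T^{-1/2}$ for the squared gradient norm after $T$ rounds, with different constants. Visiting the clients in epochs improves this to $T^{-2/3}$ when local gradients are exact. In these analyses, drift enters as a further error, and local steps do not improve the exponent.

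This leaves the main question open: how fast can client sampling make FedAvg, and which schemes achieve that speed? We answer it for losses with Lipschitz Hessians.

Once the clients are visited regularly, the leading sampling error is a bias governed by the covariance of the weights. It has the opposite sign to client drift. The two cancel when the covariance has the shape it has under MD sampling, the cohorts are served forwards and then backwards, and the server learning rate is

$$\eta_g=\frac{1-1/K}{\alpha}.$$

The rate then becomes $T^{-4/5}$. Under the Polyak–Łojasiewicz (PL) condition the loss converges as $\tilde O(T^{-4})$, where the known rate is $\tilde O(T^{-2})$. No control variate, momentum or client state is used. We also prove that the exponent $4/5$ is optimal over all sampling schemes, and that it cannot be reached without local work.

Section 2 defines sampling schedules and discusses earlier work. Section 3 states the guarantee (Theorem 1), its converse (Theorem 2) and the lower bounds for all schemes (Theorem 3). Section 4 shows the cancellation on two clients. The proofs are in the appendices.

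## 2 Background

### 2.1 Aggregating local updates

The server minimizes $\mathcal L=\sum_{i=1}^np_i\mathcal L_i$, where $p_i>0$ and $\sum_ip_i=1$. At round $t$, each sampled client starts from $\theta^t$, performs $K$ stochastic gradient steps with learning rate $\eta_l$, and returns $\theta_i^{t+1}$. As in Fraboni et al. [2022], the new model is

$$\theta^{t+1}=\theta^t+\eta_g\sum_{i=1}^n\omega_i^t(\theta_i^{t+1}-\theta^t). \tag{1}$$

The weights $\omega^t_i$ are non-negative, and at most $m$ of them are non-zero in each round. We set

$$h=\eta_g\eta_lK,\qquad a=\frac{K-1}{K\eta_g}.$$

Thus $h$ is the effective step size, and $a$ measures the drift per unit of $h$.

### 2.2 Unbiased sampling schedules

**Definition 1 (Unbiased schedule).** A schedule is a $P$-periodic sequence of weight vectors with $\operatorname{avg}_t\omega^t=p$, where $\operatorname{avg}_t=\frac1P\sum_{t=0}^{P-1}$. It is *palindromic* if $\omega^{P-1-t}=\omega^t$ for $0\le t<P$.

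A schedule *realizes* a sampling scheme if a uniformly chosen round has the distribution of that scheme. Any unbiased scheme with finitely many outcomes and rational probabilities has a palindromic realization: list its outcomes with multiplicity, then list them in reverse.

Let $s_t=\sum_i\omega_i^t$, $\delta^t=\omega^t-s_tp$ and $D^t=\sum_{j<t}\delta^j$, so that $D^0=D^P=0$. Define

$$\Sigma=\operatorname{avg}_t\,\delta^t(\delta^t)^\top,\qquad B=\operatorname{avg}_t\,D^{t+1}(\delta^t)^\top,\qquad\Omega=B-B^\top .$$

We call a family $(x_i)$ of numbers or vectors *centered* if $\sum_ip_ix_i=0$. On centered families, $\Sigma$ agrees with the covariance matrix of the weights. The antisymmetric matrix $\Omega$ records the order of the cohorts. Appendix A.1 shows that $2B=\Sigma+\Omega$, and that $\Omega=0$ for palindromic schedules.

**Definition 2 (Balance).** Let $E=\Sigma+\Omega-a\operatorname{diag}(p)$, and let $\chi$ be the least constant such that

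$$\Big|\sum_{i,j}E_{ij}\langle x_i,y_j\rangle\Big|\le\chi\max_i\|x_i\|\max_j\|y_j\|$$

for all centered families of Euclidean vectors. FedAvg is *balanced* if $\chi=0$.

For a palindromic schedule, balance means that

$$x^\top\Sigma x=a\sum_ip_ix_i^2\quad\text{for every centered }x\in\mathbb R^n. \tag{2}$$

Condition (2) is necessary for balance under any ordering. Table 1 evaluates it for the usual schemes.

| Sampling | $x^\top\Sigma x$ for centered $x$ | Condition (2) holds |
|---|---|---|
| Full participation | $0$ | iff $K=1$ |
| MD, $\alpha=\frac1m$ | $\alpha\sum_ip_ix_i^2$ | iff $a=\alpha$ |
| Uniform, $\alpha=\frac{n-m}{m(n-1)}$ | $\alpha n\sum_ip_i^2x_i^2$ | iff $p_i\equiv\frac1n$ and $a=\alpha$ |
| Clustered | $\frac1{mn}\sum_i(x_i-\bar x_{c(i)})^2$ | never |

*Table 1: Balance of common schemes, for $n\ge3$ and $m<n$. The last row has equal importance and $m>1$ disjoint clusters of equal size; $\bar x_{c(i)}$ is the mean over the cluster of client $i$.*

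Finally, let $\nu$ be the least number $\nu\ge a$ such that, for all vectors $v_1,\dots,v_n$,

$$\operatorname{avg}_t\Big\|\sum_iD_i^tv_i\Big\|^2\le\nu^2\max_i\|v_i\|^2. \tag{3}$$

### 2.3 Related sampling techniques

Clustered sampling [Fraboni et al., 2021] and norm-based sampling [Chen et al., 2022] reduce the variance of each round. Recent work weakens the heterogeneity assumptions and leaves temporally correlated participation for future study [Wang et al., 2026].

Cyclic and regularized participation give $\tilde O(T^{-2})$ rates under the PL condition or strong convexity [Cho et al., 2023; Malinovsky et al., 2023]. They build on shuffling methods, whose non-convex guarantee is $T^{-2/3}$ for both random and data-dependent orders [Mishchenko et al., 2020; Lu et al., 2022]. For strongly convex losses and constant steps, permutation-based SGD has lower bounds of order $T^{-2}$ whatever the permutations [Rajput et al., 2022; Cha et al., 2023]. For heterogeneous convex losses under full participation, local steps can be worse than minibatching [Woodworth et al., 2020].

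Several of our ingredients are known.

- Reversing a sweep is the splitting of Strang [1968]. It has been used for SGD by Rajput et al. [2022] and Nguyen et al. [2026], and with momentum by Shaw and Whalley [2025].
- First-order biases have been computed for shuffling [Smith et al., 2021] and for local steps [Charles and Konečný, 2021]. Mangold et al. [2025] reduce the bias of FedAvg by extrapolating between runs.
- For $m=1$ and $\eta_g=1-1/K$, one round is a known second-order Runge–Kutta step [Spiteri and Ruuth, 2002].
- Theorem 3(a) is inspired by the order barrier for splittings with positive coefficients [Sheng, 1989; Suzuki, 1991]. That barrier concerns the approximation of a flow and does not bound the cost of optimization.

Our contributions are the cancellation criterion, the resulting rates for FedAvg, and the matching lower bounds. Methods that feed stored vectors back into the updates, such as SCAFFOLD [Karimireddy et al., 2020], can reach $O(1/T)$ with exact gradients. They change rule (1), whereas we ask what sampling can achieve within it.

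## 3 Convergence Guarantees

### 3.1 FL convergence for an arbitrary schedule

We use the smoothness, dissimilarity and noise assumptions of Fraboni et al. [2022], and add Lipschitz continuity of the Hessians.

**Assumption 1 (Smoothness).** Each $\mathcal L_i$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian, and $\mathcal L(\theta^0)-\mathcal L^*\le\Delta$, where $\mathcal L^*=\inf\mathcal L$.

**Assumption 2 (Dissimilarity).** For some $\beta\ge1$ and $\kappa\ge0$, we have $\|\nabla\mathcal L_i\|^2\le\beta^2\|\nabla\mathcal L\|^2+\kappa^2$ for all $i$.

**Assumption 3 (Gradient noise).** Stochastic gradients use independent batches, are unbiased, and have variance at most $\sigma^2$.

We measure convergence at the period averages $\bar\theta^k=\operatorname{avg}_t\,s_t\theta^{kP+t}$. Repeating a period changes neither $\chi$ nor $\nu$, so we assume $P\ge a$. Write

$$\Lambda=M\kappa^2+L^2\kappa,\qquad\bar\sigma^2=\Big(\operatorname{avg}_t\|\omega^t\|^2+\frac{a^2}P\Big)\frac{\sigma^2}K .$$

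**Theorem 1 (FL convergence).** *Consider any unbiased schedule under Assumptions 1–3. There are $c,C>0$, depending only on an upper bound for $\max_ts_t$, such that if $h\le c/(\beta LP)$ and $P$ divides $T$, then*

$$\frac PT\sum_{k<T/P}\mathbb E\|\nabla\mathcal L(\bar\theta^k)\|^2\le C\Big(\frac{\Delta_h}{hT}+\mathcal R_h\Big),$$

*where $\Delta_h=\Delta+Lh^2\nu^2\kappa^2$ and*

$$\mathcal R_h=Lh\bar\sigma^2+h^2\chi^2L^2\kappa^2+h^4\nu^4\Lambda^2 .$$

*If moreover $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$ with $0<\mu\le L$, then*

$$\mathbb E\mathcal L(\bar\theta^k)-\mathcal L^*\le C\big(\Delta_he^{-\mu hPk/2}+\mathcal R_h/\mu\big).$$

With independent rounds, sampling contributes an error of order $h$, and drift adds one of order $h^2$. In Theorem 1 the two meet in the single term $h^2\chi^2L^2\kappa^2$, which vanishes under balance.

For $\chi=\sigma=0$, the choice $h\asymp T^{-1/5}$ gives the rate $T^{-4/5}$, that is, $O(\varepsilon^{-5/2})$ rounds. In the PL case, $h=16\log T/(\mu T)$ gives $\tilde O(T^{-4})$ for the last period average.

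Balance is also necessary for the faster non-convex rate.

**Theorem 2 (Necessity of balance).** *Fix a schedule, $K$ and $\eta_g$ with $\chi>0$. There are $c,h_0>0$ with the following property. For every small $\varepsilon$, some problem in $\mathbb R^2$ satisfies Assumptions 1–3, with $\sigma=0$ and constants independent of $\varepsilon$, and has*

$$\|\nabla\mathcal L(\bar\theta^k)\|\ge\varepsilon\quad\text{for all }h\le h_0\text{ and all }kP\le c\,\varepsilon^{-3}.$$

### 3.2 Application to common sampling schemes

Fraboni et al. [2022] assume that $\operatorname{Cov}[\omega_i,\omega_j]=-\alpha p_ip_j$ for $i\ne j$. This makes the covariance diagonal on centered vectors: $x^\top\Sigma x=\sum_i\gamma_ix_i^2$, with $\gamma_i=\operatorname{Var}[\omega_i]+\alpha p_i^2$. For $n\ge3$, condition (2) then reads $\gamma_i=ap_i$ (Appendix A.2).

**MD sampling.** Here $\gamma_i=p_i/m$. For any data ratios and any $K\ge2$, a palindromic realization is balanced when $\eta_g=m(1-1/K)$.

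**Uniform sampling.** Here $\gamma_i\propto p_i^2$, so balance requires equal importance. For unequal importance, the advantage of MD over Uniform sampling becomes a difference of exponents: $\varepsilon^{-5/2}$ against $\varepsilon^{-3}$.

**Clustered sampling.** The scheme in Table 1 has a smaller variance than MD sampling, but it cannot be balanced. It removes the sampling noise between clusters, which is needed to cancel the drift between them.

Listing every outcome of a scheme gives a very long period. Appendix A.3 constructs a shorter schedule with a small $\nu$.

**Corollary 1.** *Let $p_i=1/n$, $m<n$ and $K\ge2$. There are an explicit schedule with $P\le16n^2/m$ and a server rate $\eta_g$, both independent of the losses, such that under Assumptions 1–3, for $T$ divisible by $P$ and a suitable $\eta_l$,*

$$\frac PT\sum_{k<T/P}\mathbb E\|\nabla\mathcal L(\bar\theta^k)\|^2\le C\left[\sigma\sqrt{\frac{L\Delta}{mKT}}+\Big(\frac{\Delta\sqrt{n\Lambda}}{mT}\Big)^{4/5}+\frac{\beta n^2L\Delta+\kappa\sqrt{nL\Delta}}{mT}\right].$$

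*The constant $C$ is universal. For $K=1$, the same bound holds with the additional term $C(L\Delta\kappa/(mT))^{2/3}$.*

### 3.3 Limits of all sampling schemes

We now drop periodicity and unbiasedness. Fix any $\bar h>0$. An *admissible run* is a sequence

$$\theta^{t+1}=\theta^t-\sum_iw_i^tG_i^t ,$$

where $G_i^t$ is the mean of the exact gradients used in $K_i^t\ge1$ local steps of size $\eta_i^t>0$ from $\theta^t$. We require that $w^t\ge0$ has at most $m$ non-zero entries, that $\sum_iw_i^t\le\bar h$, and that $(K_i^t-1)\eta_i^t\le\bar h$. Rule (1) is the case $w^t=h\omega^t$.

All these choices may vary with the round and the client, and may use full knowledge of the losses. A run *succeeds* if the convex hull of $\theta^0,\dots,\theta^T$ contains a point with $\|\nabla\mathcal L\|<\varepsilon$.

**Theorem 3 (Optimality).** *Let $p_i=1/n$ and $m\le n/2$, and fix $L,M,\kappa,\Delta,\bar h>0$. For every sufficiently small $\varepsilon$, there are two problems satisfying Assumptions 1–3 with $\beta=1$ and $\sigma=0$ such that:*

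*(a) On the first, every successful admissible run has*
$$T\ge c\,\frac{\Delta\kappa\sqrt{Mn}}{m\,\varepsilon^{5/2}},$$
*where $c>0$ is universal.*

*(b) On the second, every successful admissible run with all $K_i^t=1$ has*
$$T\ge c'\frac{\Delta}{m\,\varepsilon^3},$$
*where $c'>0$ depends only on $L,M,\kappa,\bar h$.*

*The losses are $C^\infty$, and their derivatives of each positive order are bounded independently of $\varepsilon$.*

For fixed problem constants and $\varepsilon\to0$, Corollary 1 and Theorem 3 give the optimal number of rounds:

$$\Theta\Big(\frac{\sqrt n}m\,\varepsilon^{-5/2}\Big)\ \text{ with local work},\qquad\Theta\Big(\frac1m\,\varepsilon^{-3}\Big)\ \text{ without it}.$$

When $M\kappa\ge L^2$, the leading terms of the first pair of bounds match in every parameter, up to a universal constant. Two local steps and a fixed schedule suffice. More local steps, adaptive selection and further smoothness do not improve the exponent.

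## 4 Illustration with two clients

Take $\mathcal L_1=\frac{\lambda_1}2\theta^2+\theta$ and $\mathcal L_2=\frac{\lambda_2}2\theta^2-\theta$, with equal importance and $\lambda_1,\lambda_2>0$. Start at the optimum $\theta^0=0$ and sample the clients in the order $1,2,2,1$, so that $m=\alpha=1$. Up to $O(h^3)$, the iterates are:

| | $\theta^1$ | $\theta^2$ | $\theta^3$ | $\theta^4$ |
|---|---|---|---|---|
| $K=1$ | $-h$ | $\lambda_2h^2$ | $h+\lambda_2h^2$ | $(\lambda_2-\lambda_1)h^2$ |
| $K=2,\ \eta_g=\frac12$ | $-h+\frac{\lambda_1}2h^2$ | $\frac{\lambda_1+\lambda_2}2h^2$ | $h+\frac{\lambda_1}2h^2$ | $0$ |

When $\lambda_1\ne\lambda_2$, reversing the order still leaves a displacement of order $h^2$ per period. The drift of the second local step removes it.

## 5 Conclusion

The covariance of the aggregation weights decides whether client drift can cancel the sampling bias. When it does, FedAvg attains the best exponent available to any sampling scheme with non-negative weights and bounded steps.

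The results have three limits. Optimality is proved for exact local gradients; with fixed gradient noise, the usual $T^{-1/2}$ term eventually dominates our bound. The match holds at high accuracy, and we do not claim that the factor $n^2/m$ in the lower-order term is optimal. We report no experiments. It remains open whether negative aggregation weights can improve on $\varepsilon^{-5/2}$.

## A Sampling Schedules Calculus

### A.1 General properties

Averaging the telescoping identity

$$D^{t+1}(D^{t+1})^\top-D^t(D^t)^\top=D^{t+1}(\delta^t)^\top+\delta^t(D^{t+1})^\top-\delta^t(\delta^t)^\top$$

gives $B+B^\top=\Sigma$. Hence $E=2B-a\operatorname{diag}(p)$.

For a palindromic schedule, $D^{P-t}=-D^t$. Substituting $t\mapsto P-1-t$ in the definition of $B$ gives $B=-\operatorname{avg}_tD^t(\delta^t)^\top=\Sigma-B$. Thus $B=\Sigma/2$ and $\Omega=0$.

The entries of each $\delta^t$ sum to zero, so every row and column of $B$ sums to zero. Since $\operatorname{avg}_ts_t=1$ and $\|\delta^t\|_1\le2s_t$, we have $\|D^t\|_1\le2P$. With $a\le P$, this gives

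$$\nu\le2P,\qquad\chi\le9P. \tag{4}$$

### A.2 The schemes of Table 1

For centered $x$, the quantity $x^\top\Sigma x$ is the variance of $\sum_i\omega_ix_i$. If the off-diagonal covariances are $-\alpha p_ip_j$, this variance is $\sum_i\gamma_ix_i^2$.

MD sampling averages $m$ independent draws from $p$, which gives $\gamma_i=p_i/m$. Uniform sampling has $\omega_i=\frac nmp_i\mathbb 1(i\in S)$ for a uniform $m$-subset $S$, which gives $\gamma_i=(\frac nm-1+\alpha)p_i^2=\alpha np_i^2$.

Put $d_i=(\gamma_i-ap_i)/p_i^2$. Testing (2) on $x=e_i/p_i-e_j/p_j$ gives $d_i+d_j=0$ for all $i\ne j$. For $n\ge3$, this forces $d=0$.

Clustered sampling draws one client independently from each cluster, with weight $1/m$. This gives the form in Table 1. The form is non-zero, but it vanishes on centered vectors that are constant on each cluster. It therefore fails (2).

### A.3 An explicit schedule

**Proposition 1.** *For $p_i=1/n$ and $m<n$, there is a palindromic schedule with*

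$$P\le16n^2/m,\qquad s_t\le2,\qquad\operatorname{avg}_t\|\omega^t\|^2\le4/m,$$

*such that $x^\top\Sigma x=\alpha\sum_ip_ix_i^2$ on centered vectors, for some $\alpha\in(0,4/m]$. If $a\le\alpha$, then $\nu\le10\sqrt n/m$.*

*Proof.* Let $n'\in[n,2n)$ and $m'\in(m/2,m]$ be powers of two. Identify $\{0,\dots,n'-1\}$ with the field of $n'$ elements through binary coordinates. Dyadic intervals of length $2^k$ are then the cosets of the additive subgroup $U_k=[0,2^k)$. Assign the clients to $n$ field elements and leave the others empty.

For each non-zero field element $\lambda$, run one epoch. Its cohorts are the sets $\lambda I$, where $I$ ranges over the dyadic intervals of length $m'$ in increasing order. Each sampled client has weight $n'/(nm')\le4/m$. After these $n'-1$ epochs, repeat all rounds in reverse order.

Every epoch gives every client average weight $1/n$. The period is $2(n'-1)n'/m'$, and the three displayed bounds follow.

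**Covariance.** Let $(x_i)$ be centered, and extend it by zero to the empty elements. Two distinct elements lie in the same coset of $\lambda U_k$ for a fraction $(2^k-1)/(n'-1)$ of the $\lambda$. Since $\sum_{i\ne j}\langle x_i,x_j\rangle=-\sum_i\|x_i\|^2$,

$$\frac1{n'-1}\sum_{\lambda\ne0}\ \sum_{I\text{ dyadic},\,|I|=2^k}\Big\|\sum_{i\in\lambda I}x_i\Big\|^2=\frac{n'-2^k}{n'-1}\sum_i\|x_i\|^2. \tag{5}$$

Taking $2^k=m'$ gives the claimed covariance, with

$$\alpha=\frac{n'}n\cdot\frac{n'-m'}{m'(n'-1)} .$$

**Bound on $\nu$.** Let $\|v_i\|\le1$ and $x_i=v_i-\frac1n\sum_jv_j$, so that $\sum_i\|x_i\|^2\le n$. In the first half of the period, $\sum_iD_i^tv_i$ is $n'/(nm')$ times the sum of the $x_i$ already served in the current epoch.

A prefix of $[0,n')$ is a disjoint union of at most one dyadic interval of each length. A given interval of length $2^k$ occurs in this decomposition for at most a fraction $2^k/n'$ of the rounds of an epoch. By (5) and Minkowski's inequality, the root mean square of $\|\sum_iD_i^tv_i\|$ is at most

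$$\frac4m\sum_{2^k\le n'/2}\sqrt{2^k/n'}\,\sqrt n\le\frac{10\sqrt n}m .$$

The second half obeys the same bound, because $D^{P-t}=-D^t$. ∎

For data ratios $p_i=n_i/N$, apply the construction to $N$ tickets, give $n_i$ of them to client $i$, and add up the weights of its tickets. The covariance identity is preserved, and the bounds on $P$ and $\nu$ hold with $N$ in place of $n$.

## B FL Convergence

### B.1 Notations

Set

$$\rho=\frac{(K-1)\eta_l}2=\frac{ah}2,\qquad q=\beta LhP,\qquad\phi(r)=\min\{Mr^2,Lr\}.$$

We assume that $q$ is at most a small constant. In particular $L\rho\le1/8$. Note also that $\rho\le h\nu$. In this appendix, $C$ and $O(\cdot)$ depend only on the bound for $\max_ts_t$.

Let $G_i(x)=\frac1K\sum_{k<K}\nabla\mathcal L_i(z_k)$, where $z_0=x$ and $z_{k+1}=z_k-\eta_l\nabla\mathcal L_i(z_k)$. A noiseless period started at $x_0$ is the sequence

$$x_{t+1}=x_t-h\sum_i\omega_i^tG_i(x_t).$$

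We write $Y(x_0)=\operatorname{avg}_t\,s_tx_t$ for its average.

### B.2 Useful lemmas

**Lemma 1 (Local work).** *The map $G_i$ is $2L$-Lipschitz. For any $x,y$, let $g_i=\nabla\mathcal L_i(y)$, $H_i=\nabla^2\mathcal L_i(y)$ and $r\ge\|x-y\|+\rho\|g_i\|$. Then*

$$G_i(x)=g_i+O(Lr), \tag{6}$$

$$G_i(x)=g_i+H_i(x-y)-\rho H_ig_i+O\big(\phi(r)+\rho L^2r\big). \tag{7}$$

*Proof.* For $k<K$, the map $x\mapsto z_k$ has Lipschitz constant at most $e^{2L\rho}\le2$. This proves the first claim.

Let $R=\max_{k<K}\|z_k-y\|$. Then $R\le\|x-y\|+2\rho(\|g_i\|+LR)$, so $R\le3r$. This gives (6), and also

$$z_k-y=x-y-k\eta_lg_i+O(\rho Lr).$$

By Assumption 1, $\nabla\mathcal L_i(z_k)=g_i+H_i(z_k-y)+O(\phi(r))$. Averaging over $k$ gives (7), since the mean of $k\eta_l$ is $\rho$. ∎

By Lemma 1, each map $x_0\mapsto x_t-x_0$ has Lipschitz constant at most $e^{2LhP}-1$. Therefore

$$Y-\mathrm{id}\ \text{ is }\ CLhP\text{-Lipschitz}. \tag{8}$$

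**Lemma 2 (Gradient noise).** *Let $\tilde x_t$ be the noisy period started at $x_0$, and let $V=Ph^2\bar\sigma^2$. Then $\mathbb E\|\tilde x_t-x_t\|^2\le CV$ for $t\le P$. Moreover $Y(\tilde x_P)=Y(x_P)+N+U$, with*

$$\mathbb EN=0,\qquad\mathbb E\|N\|^2\le V,\qquad\mathbb E\|U\|^2\le C(LhP)^2V .$$

*Proof.* Consider a noisy and a noiseless local run from the same point. Let $d$ be the largest $L^2$ distance between their iterates of equal index $k<K$. Then $d\le\eta_l\sqrt{K-1}\,\sigma+2\rho Ld$, so $d\le4\rho\sigma/\sqrt K\le2\sqrt V$.

The direction returned by client $i$ at round $t$ is therefore $G_i(\tilde x_t)+N_i^t+R_i^t$. Here $N_i^t$ is the mean of its $K$ gradient errors, and $\|R_i^t\|_{L^2}\le2L\sqrt V$.

The martingale $N_t=-h\sum_{j<t}\sum_i\omega_i^jN_i^j$ satisfies $\mathbb E\|N_t\|^2\le V$. Since $G_i$ is $2L$-Lipschitz,

$$\|\tilde x_t-x_t-N_t\|_{L^2}\le CLhP\Big(\max_j\|\tilde x_j-x_j\|_{L^2}+\sqrt V\Big).$$

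For small $q$, this proves the first claim and bounds the left side by $CLhP\sqrt V$. Take $N=N_P$ and apply (8). ∎

### B.3 Intermediary theorem

**Theorem 4 (One period).** *Let $y=Y(x_0)$. Let $g_i,H_i$ be the gradient and Hessian of $\mathcal L_i$ at $y$, and let $g,H$ be those of $\mathcal L$. Put*

$$I(y)=\sum_{i,j}E_{ij}(H_i-H)(g_j-g).$$

*Then $\|y-x_0\|\le C(\beta hP\|g\|+h\nu\kappa)$, and*

$$Y(x_P)=y-hP\Big(g+\frac h2I(y)+\xi\Big),\qquad\|\xi\|\le Cq\big(\|g\|+h\|I(y)\|\big)+Ch^2\nu^2\Lambda .$$

*Proof.* Let $\Gamma=\max_i\|g_i\|\le\beta\|g\|+\kappa$. Set $r_t=\|x_t-y\|+\rho\Gamma$ and $r^2=\operatorname{avg}_tr_t^2$.

**Bounding the oscillation.** By (6),

$$x_{t+1}-x_t=-h\Big(s_tg+\sum_j\delta_j^tg_j+O(Lr_t)\Big). \tag{9}$$

Summing and using (3), the root mean square of $\|x_t-x_0\|$ is at most $hP\|g\|+h\nu\Gamma+Cqr$. Up to a constant factor, the same expression bounds $\|y-x_0\|$, and hence $r$. We absorb the term $Cqr$ and use (4) to get

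$$r+\|y-x_0\|\le C(\beta hP\|g\|+h\nu\kappa). \tag{10}$$

**Expanding the mean direction.** Let $d=(x_0-x_P)/(hP)$. Apply (7), and use $\operatorname{avg}_t\,s_t(x_t-y)=0$ and $\operatorname{avg}_t\phi(r_t)\le\phi(r)$. This gives

$$d=g+\operatorname{avg}_t\sum_i\delta_i^tH_i(x_t-y)-\rho\sum_ip_iH_ig_i+O\big(\phi(r)+\rho L^2r\big). \tag{11}$$

Put $A_t=\sum_iD_i^tH_i$, so that $A_0=A_P=0$. Summation by parts turns the second term of (11) into $-\operatorname{avg}_tA_{t+1}(x_{t+1}-x_t)$.

For a unit vector $u$, inequality (3) with $v_i=H_iu$ gives $\operatorname{avg}_t\|A_{t+1}u\|^2\le\nu^2L^2$. The $A_t$ are symmetric, so Cauchy–Schwarz gives, for any vectors $b_t$,

$$\|\operatorname{avg}_tA_{t+1}b_t\|\le\nu L\,(\operatorname{avg}_t\|b_t\|^2)^{1/2}.$$

Inserting (9), we find that the second term of (11) equals

$$h\sum_{i,j}B_{ij}H_ig_j+O\big(h\nu L(\|g\|+Lr)\big).$$

**Combining sampling and drift.** The rows and columns of $B$ sum to zero. We may therefore replace $H_i$ and $g_j$ by $H_i-H$ and $g_j-g$ in the last sum. Also,

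$$\sum_ip_iH_ig_i=\sum_ip_i(H_i-H)(g_i-g)+Hg .$$

Since $hB-\rho\operatorname{diag}(p)=\frac h2E$, we obtain

$$d=g+\frac h2I(y)+O\big(\phi(r)+h\nu L^2r+h\nu L\|g\|\big).$$

For $b,b'\ge0$, we have $\phi(b+b')\le2Lb+4Mb'^2$. With (4) and (10), the remainder is therefore $O(q\|g\|+h^2\nu^2\Lambda)$. Finally, (8) gives $Y(x_P)-y=-hP\big(d+O(q\|d\|)\big)$. ∎

### B.4 Proof of Theorem 1

Let $y_k=Y(\theta^{kP})$ and $g=\nabla\mathcal L(y_k)$. For a unit vector $u$, the families $((H_i-H)u)_i$ and $(g_j-g)_j$ are centered. Definition 2 and (4) give

$$h\|I(y_k)\|\le4h\chi L(\beta\|g\|+\kappa)\le C(q\|g\|+h\chi L\kappa).$$

Condition on $\theta^{kP}$. By Theorem 4 and Lemma 2,

$$y_{k+1}=y_k-hP(g+\xi')+N,\qquad\mathbb E\|\xi'\|^2\le Cq^2\|g\|^2+C\mathcal R_h ,$$

where we used $L^2V\le Lh\bar\sigma^2$. We have $\mathbb EN=0$ and $L\,\mathbb E\|N\|^2\le hP\cdot Lh\bar\sigma^2$. For small $q$, smoothness and Young's inequality then give

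$$\mathbb E\mathcal L(y_{k+1})\le\mathcal L(y_k)-\frac{hP}4\|g\|^2+ChP\,\mathcal R_h. \tag{12}$$

Smoothness also gives $\|\nabla\mathcal L\|^2\le2L(\mathcal L-\mathcal L^*)$, and hence

$$\mathcal L(z')-\mathcal L^*\le2(\mathcal L(z)-\mathcal L^*)+L\|z'-z\|^2. \tag{13}$$

Insert $\|\nabla\mathcal L(y_0)\|\le\sqrt{2L\Delta}+L\|y_0-\theta^0\|$ into (10). This gives $L\|y_0-\theta^0\|^2\le C\Delta_h$. By (13), $\mathcal L(y_0)-\mathcal L^*\le C\Delta_h$.

Summing (12) proves the first bound with $y_k$ in place of $\bar\theta^k$. Under the PL condition, (12) contracts the gap by a factor $1-\mu hP/2$, up to the additive error. This proves the second bound for $y_k$.

By Lemma 2, $\mathbb E\|\bar\theta^k-y_k\|^2\le CV$. Since $L^2V\le\mathcal R_h$ and $\mu\le L$, smoothness and (13) transfer both bounds to $\bar\theta^k$. ∎

### B.5 Proof of Corollary 1

Use the schedule of Proposition 1 with $\eta_g=(1-1/K)/\alpha$. Then $a=\alpha$, $\chi=0$, $\nu\le10\sqrt n/m$ and $\bar\sigma^2\le20\sigma^2/(mK)$. Apply Theorem 1 with

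$$h=\min\left\{\frac c{\beta LP},\ \frac{\sqrt{\Delta/L}}{\nu\kappa},\ \Big(\frac\Delta{L\bar\sigma^2T}\Big)^{1/2},\ \Big(\frac\Delta{\nu^4\Lambda^2T}\Big)^{1/5}\right\}.$$

For $K=1$, take $\eta_g=1$. Then $a=0$ and $\chi\le\alpha\le4/m$, and we add $(\Delta/(\chi^2L^2\kappa^2T))^{1/3}$ to the minimum. ∎

## C Lower Bounds

All problems start at $\theta^0=0$.

### C.1 Proof of Theorem 2

Constants here may depend on the schedule, $K$ and $\eta_g$. Since $\chi>0$, there are centered $b,b'\in\mathbb R^n$ with $b^\top Eb'\ne0$. Rescale them so that $|b^\top Eb|\le1$ and $b^\top Eb'=2$.

Let $f$ have slope $-\varepsilon$ on $(-\infty,1/\varepsilon]$, with the slope rising smoothly to zero over the next unit interval and staying zero afterwards. Define

$$\mathcal L_i(x,u)=f(x)+\sqrt{1+u^2}+(b_i'+b_i\sin x)\sin u .$$

The first three derivatives are bounded uniformly in $\varepsilon\le1$. The global loss is $f(x)+\sqrt{1+u^2}$. Its initial gap is at most $2$, and its gradient has norm at least $\varepsilon$ when $x\le1/\varepsilon$.

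Direct differentiation gives

$$I(x,u)=\big(\cos x\,(2+b^\top Eb\,\sin x),\ 0\big)+O(|u|).$$

Write $\bar\theta^k=(x_k,u_k)$. By Theorem 4, $\bar\theta^0=O(h)$. While $|u_k|\le1$, the same theorem gives

$$|u_{k+1}|\le(1-hP/2)|u_k|+O(h^2).$$

Hence $u_k=O(h)$ for all $k$, provided $h_0$ is small. The first coordinate then satisfies

$$x_{k+1}-x_k=hP\Big(-f'(x_k)-\frac h2\cos x_k\,(2+b^\top Eb\,\sin x_k)+O(h\varepsilon+h^2)\Big).$$

If $h\le8\varepsilon$, each period advances by $O(\varepsilon^2)$. Passing $1/\varepsilon$ then takes at least $c\,\varepsilon^{-3}$ rounds.

If $8\varepsilon<h\le h_0$, the bracket is at most $\varepsilon-h/4+O(h^2)<0$ whenever $|x_k|\le\pi/3$. Every increment is smaller than $1$, so $x_k$ never passes $\pi/3$. ∎

### C.2 The problems for Theorem 3

Write $\theta=(x,u)\in\mathbb R\times\mathbb R^n$. The global loss slopes gently down along $x$. Sampling makes $u$ oscillate, and on a sequence of intervals this oscillation pushes $x$ backwards.

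Fix three smooth functions:

- $A\ge0$ is $6$-periodic, with $A'\le1$ everywhere and $A'=1$ on $[0,3]$.
- $Q$ is radial and non-decreasing in $\|u\|$. It equals $\|u\|^2$ for $\|u\|\le1$ and is constant for $\|u\|\ge2$.
- $\psi\in[0,1]$ is radial. It equals $1$ for $\|u\|\le1$ and $0$ for $\|u\|\ge2$.

Let $X=\Delta/(4\varepsilon)$, $\kappa_0=\kappa/2$ and $v_i=e_i-\frac1n\mathbf 1$. The parameters $M_0,\ell>0$ and $\gamma\ge0$ are chosen below, independently of $\varepsilon$.

Let $f'=-2\varepsilon$ on $(-\infty,X]$. Let $f'$ rise to zero on $[X,X+\ell]$ along a fixed, rescaled smooth profile, and vanish afterwards. Define

$$\mathcal L(x,u)=f(x)+M_0\ell^3\Big[A(x/\ell)\,Q(u/\ell)+\sqrt{1+\|u/\ell\|^2}\Big],$$

$$\mathcal L_i(x,u)=\mathcal L(x,u)+\kappa_0\,e^{\gamma\ell A(x/\ell)\psi(u/\ell)}\langle v_i,u\rangle .$$

Since $\sum_iv_i=0$, the mean of the $\mathcal L_i$ is $\mathcal L$.

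**Assumptions.** Suppose that $\varepsilon\le M_0\ell^2$, $\gamma\ell\le1$ and $\gamma\kappa\le M_0\ell$. By scaling, for $k\ge1$ the $k$-th derivative of $\mathcal L_i-\kappa_0\langle v_i,u\rangle$ has norm at most $C_kM_0\ell^{3-k}$, with $C_k$ universal.

Set $M_0=M/C_3$ and $\zeta=C_1M_0\ell^2$. Choose $\ell$ small enough that

$$C_2M_0\ell\le L,\qquad\zeta\le\kappa_0/8,\qquad\bar h\zeta\le\ell/10 .$$

Then $\|\nabla\mathcal L_i\|\le\kappa$. For small $\varepsilon$, the initial gap is at most $2\varepsilon(X+\ell)\le\Delta$. Assumptions 1–3 hold, as do the derivative bounds claimed in the theorem.

**No stationary point with $x\le X$.** Suppose that $x\le X$ and $\partial_x\mathcal L>-\varepsilon$. Then $M_0\ell^2Q(u/\ell)>\varepsilon$, so $\|u\|>\sqrt{\varepsilon/M_0}$. Both terms in the bracket are radially non-decreasing in $u$. The second alone contributes a radial derivative of at least $\ell\sqrt{M_0\varepsilon/2}$, which exceeds $\varepsilon$ for small $\varepsilon$.

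Hence $\|\nabla\mathcal L\|\ge\varepsilon$ on the half-space $x\le X$. A successful run must have an iterate with $x>X$.

**Crossings.** A round changes $x$ by at most $\ell/10$. The local iterates at which gradients are taken also stay within $\ell/10$ of the starting value of $x$.

A successful run passes each interval $[6j\ell+\ell/2,\ 6j\ell+5\ell/2]$ with $0\le j<\lfloor X/(6\ell)\rfloor$. Let $t_1$ be the first time it is to the right of this interval. Let $t_0-1$ be the last earlier time it is to the left. We call the rounds $t_0,\dots,t_1-1$ a *crossing*.

Different crossings are disjoint, and for small $\varepsilon$ there are at least $\Delta/(48\varepsilon\ell)$ of them. During a crossing, $x$ gains at least $1.9\ell$, and $A'(x/\ell)=1$ wherever a gradient is taken. It remains to bound the duration of one crossing. We write $h_t=\sum_iw_i^t$.

### C.3 Proof of Theorem 3(a)

Take $\gamma=0$, and decrease $\ell$ so that $\zeta\le\kappa_0/(8\sqrt n)$. Then

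$$u_{t+1}-u_t=-\kappa_0\Big(w^t-\frac{h_t}n\mathbf 1\Big)+\pi_t,\qquad\|\pi_t\|\le h_t\zeta. \tag{14}$$

Let $r=\sqrt{40\varepsilon/M_0}$, which is at most $\ell$ for small $\varepsilon$. Call a round of the crossing *near* if $\|u_t\|\le2r$, and *far* otherwise. Let $H_{\rm near}$ and $H_{\rm far}$ be the sums of $h_t$ over the two kinds of rounds.

**Far rounds move backwards.** Consider a local run of client $i$ with step size $\eta$ in a far round. Each step moves $u$ by at most $s=\eta\kappa_0(\|v_i\|+1/8)$. Since $\|v_i\|\ge1/\sqrt2$, each step also advances by at least $2s/3$ in the direction $-v_i$.

At most $1+3r/s$ local iterates therefore lie in the ball of radius $r$. If there are any, at least $\max\{1,r/s\}$ iterates precede the first of them. So at least one fifth of the gradients are taken outside the ball, where $\partial_x\mathcal L_i\ge-2\varepsilon+M_0r^2$.

Elsewhere in the crossing, $\partial_x\mathcal L_i\ge-2\varepsilon$. Summing over the rounds gives

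$$1.9\,\ell\le2\varepsilon H_{\rm near}-6\varepsilon H_{\rm far}. \tag{15}$$

**Near rounds carry little weight.** Split the crossing into $N$ windows of $J=\lfloor n/(2m)\rfloor$ rounds, the last possibly shorter.

Let $t<t'$ be near rounds of one window. The set $Z$ of clients not sampled in that window has $|Z|\ge n/2$. Project (14) on $\mathbf 1_Z/\sqrt{|Z|}$ and sum from $t$ to $t'-1$. Since $\|u_{t'}-u_t\|\le4r$,

$$\sum_{t\le j<t'}h_j\le\frac{4r}{\kappa_0/\sqrt{2n}-\zeta}\le\frac{8r\sqrt n}{\kappa_0}. \tag{16}$$

This bounds the total weight of all near rounds of a window except the last one.

Now let $t$ be a near round with cohort $S$, and let $t'$ be the next near round of the crossing. Let $H'$ be the weight of the far rounds between them. By (14) and $|S|\le n/2$, the sum $\sum_{i\in S}u_{t,i}$ falls by at least $\frac38\kappa_0h_t$ in round $t$. It then rises by at most $\frac58\kappa_0H'$ before $t'$. Its net change is at least $-4r\sqrt m$, so

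$$h_t\le2H'+\frac{11r\sqrt n}{\kappa_0}. \tag{17}$$

Apply (17) to the last near round of each window, except the final near round of the crossing, whose weight is at most $\bar h$. Each far round is counted at most once. Together with (16),

$$H_{\rm near}\le2H_{\rm far}+\frac{19r\sqrt n}{\kappa_0}N+\bar h .$$

**Counting rounds.** Substituting in (15) gives, for small $\varepsilon$,

$$N\ge\frac{\ell\kappa_0}{38\,\varepsilon r\sqrt n}\ge2 .$$

The crossing lasts at least $(N-1)J\ge Nn/(8m)$ rounds. Multiplying by the number of crossings and inserting the value of $r$ gives

$$T\ge c\,\frac{\Delta\kappa\sqrt{Mn}}{m\,\varepsilon^{5/2}} .\qquad∎$$

### C.4 Proof of Theorem 3(b)

Choose $\ell$ as in Section C.2, with $\bar hM_0\ell$ below a small universal constant. Then choose $\gamma>0$ such that $\gamma\ell$ is below a small universal constant and

$$\gamma\le\frac{M_0\ell}{24\kappa},\qquad\gamma\le\frac{M_0\ell^2}{\bar h\kappa^2} .$$

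Neither choice depends on $n$ or $m$. During a crossing, the potential

$$\Phi(x,u)=x-\frac\gamma2\min\{\|u\|^2,\ell^2\}$$

gains at least $\ell$. Consider one round of the crossing, from $(x,u)$ to $(x',u')$, with weights $w$ of sum $h$. Write $\Phi'=\Phi(x',u')$. All gradients are taken at $(x,u)$, because each client makes a single step.

**Case $\|u\|\ge\ell/2$.** Every client has $\partial_x\mathcal L_i\ge-2\varepsilon+M_0\ell^2/4-2\gamma\kappa\ell$. Also $\|u'-u\|\le h\kappa$. For small $\varepsilon$,

$$\Phi'-\Phi\le h\big(2\varepsilon-M_0\ell^2/4+3\gamma\kappa\ell\big)\le0 .$$

**Case $\|u\|<\ell/2$.** Put $z=\kappa_0e^{\gamma\ell A(x/\ell)}\sum_iw_iv_i$. The update is exactly

$$x'-x=h(2\varepsilon-M_0\|u\|^2)-\gamma\langle z,u\rangle,\qquad u'=(1-\tau)u-z,$$

for some $\tau$ with $0\le\tau\le ChM_0\ell\le1$. Since $w$ has at most $m\le n/2$ non-zero entries,

$$\kappa^2h^2\ge\|z\|^2\ge\kappa_0^2\Big(\|w\|^2-\frac{h^2}n\Big)\ge\frac{\kappa_0^2h^2}{2m}.$$

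If $\|u'\|>\ell$, we maximize $\gamma\kappa\|u\|-M_0\|u\|^2$ over $\|u\|$. For small $\varepsilon$, this gives

$$\Phi'-\Phi\le\bar h\Big(2\varepsilon+\frac{\gamma^2\kappa^2}{4M_0}\Big)-\frac38\gamma\ell^2\le0 .$$

If $\|u'\|\le\ell$, Young's inequality gives

$$\|u'\|^2-\|u\|^2\ge\tfrac12\|z\|^2-2\langle z,u\rangle-3\tau\|u\|^2 .$$

The terms in $\langle z,u\rangle$ cancel in $\Phi'-\Phi$. Moreover $\frac32\gamma\tau\le hM_0$, because $\gamma\ell$ is small. Therefore

$$\Phi'-\Phi\le2\varepsilon h-\frac{\gamma\kappa_0^2h^2}{8m}\le\frac{8m\varepsilon^2}{\gamma\kappa_0^2}.$$

A crossing thus lasts at least $\ell\gamma\kappa_0^2/(8m\varepsilon^2)$ rounds. Multiplying by the number of crossings gives

$$T\ge\frac{\gamma\kappa_0^2}{384}\cdot\frac{\Delta}{m\,\varepsilon^3}.\qquad∎$$
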